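# Joint Scheduling and Dropping in a Single Queue with Retransmissions: A Universal Delay–Dropping Guarantee for Fixed Cut-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A slotted transmitter serves several users with independent Bernoulli arrivals. Each packet follows its own Markov chain of decoding states, which is observed without delay and moves only when the packet is sent. In every slot the controller may drop any packets and send any one of the others. The aim is the smallest total average queue length under a dropping constraint for each user. It is shown that dropping and scheduling can be separated at a universally bounded price. Let each user drop a packet when its Gittins rank passes a fixed cut-off, whatever the queue contains, and let the remaining packets be scheduled by the Gittins rule. If the cut-offs are set to drop $1+\theta$ times given positive feasible targets, the average queue length is at most $(1+8/\sqrt\theta)^2$ times the optimum for those targets over all history-dependent policies. This holds for every $\theta>0$, every such protocol, every load and any number of users. No queue-blind dropping rule can improve the order $1/\theta$ for small $\theta$, or guarantee the factor 1 for any $\theta$. Two consequences are a factor-12 guarantee for the criterion with dropping penalties, and the exact leading term of the optimal tradeoff for a family of power-law protocols at critical load.

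## I. Introduction

A transmitter that repeats erroneous packets makes two decisions: which packet to send next, and when to give a packet up. Giving up shortens the queue and costs reliability. Giovanidis, Wunder and Bühler [1] formulated this delay–dropping tradeoff as a Markov decision problem for one user served in order of arrival. They derived threshold properties of the optimal policy and observed numerically that simple truncation rules perform almost as well. This raises a general question. How much can be gained by letting the dropping decisions depend on the queue, for an arbitrary protocol and when the order of transmissions is optimized too?

Without dropping decisions the scheduling problem is solved. The index rules of Klimov [2] and Gittins [3] minimize the average queue length, and [4] proves this for general Markov jobs. Huang, Berry and Honig [5] apply Klimov's theory to multi-user hybrid ARQ. Once packets may be dropped, each packet is a controlled process, and index rules for such processes are in general not optimal [6]. Approximation results of this type exist for selection problems without arrivals [7]. Tradeoffs between delay and power or loss have been determined in asymptotic regimes [8], [9], [10], and joint admission and sequencing has been solved in a heavy-traffic limit [11].

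The closest non-asymptotic results known to us are the following. Bergquist and Elmachtoub [12] prove two-criteria guarantees for a static price combined with a queue threshold, with exponential service in order of arrival. Bansal et al. [13] give competitive queue-dependent rejection rules for jobs of known size. Elmachtoub, Kanoria and Tan [14] optimize static service depths and priorities for exponential service, and compare them numerically with threshold policies. We know of no guarantee for joint scheduling and dropping that is uniform over service processes of unknown duration.

The current work provides one. Let $\bar U^*(\varepsilon)$ be the least average queue length when user $i$ may lose a fraction $\varepsilon_i>0$ of its packets. We describe an explicit *cut-off policy* whose dropping rule depends only on the user's own protocol and target. Whenever $\bar U^*(\varepsilon)$ is finite, the average queue length $\bar U^{\rm cut}$ of this policy satisfies

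$$\bar U^*\big((1+\theta)\varepsilon\big)\ \le\ \bar U^{\rm cut}\big((1+\theta)\varepsilon\big)\ \le\ \Big(1+\frac{8}{\sqrt\theta}\Big)^2\,\bar U^*(\varepsilon)\qquad\text{for all }\theta>0, \tag{1}$$

where targets above 1 are read as 1. Thus the optimal delay is matched to any prescribed relative accuracy, at the price of a shift in $\log\varepsilon$ that depends on that accuracy alone.

Several ingredients are classical. The single-packet stopping problem and its solution through the maximal rank come from [6], [15], [16]. Integrating work balances over rank levels is the method of [17], [4]. Quadratic value functions and mean delay formulas for index rules appear in [18], [19]. The new step is a lower bound on the queue length that survives when the controller may delete packets at moments of its choice. It rests on a potential whose slope is capped at all rank levels simultaneously.

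Sections II and III give the model, the decision problem and the cut-off policies. Section IV establishes the lower bound, and Section V derives (1). Section VI shows that both losses in (1) are necessary and evaluates the optimal tradeoff for power-law protocols. Section VII concludes. All proofs are in the Appendix.

## II. A Shared Queue with Retransmissions

There are $m$ users and one unlimited buffer, initially empty. Slot $n=1,2,\dots$ has three steps.

1. A packet of user $i$ arrives with probability $\lambda_i\in(0,1]$, independently over users and slots.
2. The controller drops any set of packets. The number of packets left is $U_n$.
3. The controller sends one of them, or none, and observes the result.

Each packet has a state in a countable set $\mathcal V$, which identifies its user and is known to the controller. The initial state $Z_0$ is drawn from a law that depends on the user. A transmission moves the state one step according to a Markov kernel $P$ on $\mathcal V\cup\{\partial\}$. On reaching $\partial$ the packet is acknowledged and leaves. The paths $Z_0,Z_1,\dots$ of different packets are independent of each other and of the arrival times, and may be regarded as drawn on arrival and revealed step by step.

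We write $T\le\infty$ for the number of transmissions needed to reach $\partial$, and $\mathbf E_v$, $\mathbf{Pr}_v$ for a packet started in $v$. Functions on $\mathcal V$ are extended by zero to $\partial$. No stability condition is imposed, so the system may be overloaded.

The protocols of [1] are obtained by taking as state the number $k$ of the next attempt, which succeeds with probability $q_k$. The state can also contain a packet length, accumulated mutual information or soft decoder feedback. The controller here has more freedom than in [1], since it may switch between packets at no cost and drop packets that were never sent. Every policy of [1] is admissible.

## III. The Joint Decision Problem

A policy $\pi$ may be randomized and may use the whole past. Its performance is

$$\bar U^\pi=\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\mathbf E\,U_j,\qquad \varepsilon_i^\pi=\limsup_{n\to\infty}\frac{\mathbf E[\text{drops of user } i \text{ in slots }1,\dots,n]}{\lambda_i n}. \tag{2}$$

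As in [1], delay is measured through Little's law by the queue length, which includes packets that are dropped later. The optimal tradeoff is

$$\bar U^*(\varepsilon)=\inf\{\bar U^\pi:\ \varepsilon_i^\pi\le\varepsilon_i\ \text{for all } i\}. \tag{3}$$

For penalties $\delta_i>0$ per dropped packet, the counterpart of the average cost in [1] is

$$J^\pi=\bar U^\pi+\sum_i\delta_i\lambda_i\varepsilon_i^\pi. \tag{4}$$

### *A. The Single-Packet Problem*

Suppose that a transmission costs 1 and giving up costs $r\ge0$. With $\tau$ ranging over stopping times of the path, and $a\wedge b=\min(a,b)$, define the optimal cost and the *Gittins rank*

$$\Gamma_r(v)=\inf_{\tau\ge0}\mathbf E_v\big[\tau\wedge T+r\,\mathbf 1\{\tau<T\}\big],\qquad \mathrm{rk}(v)=\inf_{\tau\ge1}\frac{\mathbf E_v[\tau\wedge T]}{\mathbf{Pr}_v(T\le\tau)}\in[1,\infty]. \tag{5}$$

Let $R=\sup_{t<T}\mathrm{rk}(Z_t)$ be the maximal rank along the path. The following facts are known [6], [15], [16], [4]. We include a proof for the present setting.

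**Lemma 1** *For all $v\in\mathcal V$ and $0\le r<\infty$:*

*(i) $\Gamma_r(v)\le1+P\Gamma_r(v)$, with equality if $r\ge\mathrm{rk}(v)$. If $r\le\mathrm{rk}(v)$, then $\Gamma_r(v)=r$.*

*(ii) Giving up at the first state of rank $>r$ attains $\Gamma_r(v)$, and so does giving up at the first state of rank $\ge r$. These rules give up with probabilities $\mathbf{Pr}_v(R>r)$ and $\mathbf{Pr}_v(R\ge r)$.*

*(iii) $\Gamma_r(v)=\mathbf E_v[R\wedge r]$.*

### *B. Cut-off Policies*

**Definition 1** *A policy is **queue-blind** if each packet is dropped according to a randomized stopping rule of its own path. The rule is fixed for each user and randomized independently for each packet. Scheduling is unrestricted.*

**Definition 2** *A **cut-off policy** has parameters $c_i\in[0,\infty)$ and $\beta_i\in[0,1]$. A coin is tossed for each arriving packet of user $i$. With probability $\beta_i$ the packet will be dropped at its first state of rank $\ge c_i$, and otherwise at its first state of rank $>c_i$. The pair (state, coin), stopped at acknowledgement or dropping, is the **truncated chain**. In each slot a packet of least rank is sent, where these ranks are computed from (5) for the truncated chain.*

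A packet of user $i$ is destined to be dropped with probability

$$e_i=\mathbf{Pr}^{(i)}(R>c_i)+\beta_i\,\mathbf{Pr}^{(i)}(R=c_i), \tag{6}$$

where $\mathbf{Pr}^{(i)}$ refers to a new packet of user $i$ in the original chain. The *load* $\rho$ of the policy is the expected number of transmissions required by the arrivals of one slot in the truncated chain. For any policy $\pi$, let $\rho^\pi$ be the upper limit of the expected fraction of slots with a transmission. Clearly $\rho^\pi\le\min(1,\bar U^\pi)$.

**Lemma 2** *Let $\bar U^\pi<\infty$. Every cut-off policy satisfies*

$$\rho^\pi-\rho\ \ge\ \sum_i c_i\lambda_i\,(e_i-\varepsilon_i^\pi). \tag{7}$$

*Moreover, every value $e_i\in(\varepsilon_i^\pi,1]$ is produced by some $(c_i,\beta_i)$.*

We write $\bar U^{\rm cut}(e)$ for the average queue length of the cut-off policy that produces $e=(e_1,\dots,e_m)$ with the smallest cut-offs. In particular, $e_i=1$ corresponds to $c_i=0$.

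## IV. Structural Properties of the Truncated Queue

In this section the chain is any chain for which $y(v)=\mathbf E_vT$ is bounded by some $\bar y<\infty$. The symbols $T$, $\Gamma_r$, $\mathrm{rk}$ and $R$ refer to that chain. In the application it will be the truncated chain.

A *configuration* $x$ is a finite multiset of states, and $|x|$ is its size. Let $A$ be the random configuration that arrives in one slot, with at most one packet per user, independently over users. Put

$$\lambda=\mathbf E|A|,\qquad \rho=\mathbf E\sum_{v\in A}y(v),$$

and assume $\rho<1$. The *Gittins rule* always sends a packet of least rank and removes none prematurely. Any removal before $\partial$ is called a *deletion*. Deleting a packet in state $v$ removes the expected work $y(v)$. Let $d^\pi$ be the upper limit of the expected work deleted per slot, averaged over time as in (2).

We have $1\le R\le\bar y$, and Lemma 1 with $r=\bar y$ gives $\mathbf E_vR=y(v)$. Let $R'$ be the maximal rank after the first transmission, with $R'=0$ if $T=1$. Since $R=\max(\mathrm{rk}(v),R')$,

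$$a_v(r):=\Gamma_r(v)-P\Gamma_r(v)=\int_0^r h_v(u)\,du,\qquad h_v(u):=\mathbf{Pr}_v\big(R'\le u<\mathrm{rk}(v)\big). \tag{8}$$

By Lemma 1(i), $a_v(r)=1$ for $r\ge\mathrm{rk}(v)$, so $h_v$ is a probability density.

Give every packet of a configuration $x$ an independent future path. For a level $r$, *mark* each future transmission with probability $a_v(r)$, where $v$ is the state from which it is made. The marks are independent given the paths. Define

- $N_u(x)$, the number of packets of $x$ with $R>u$;
- $Y_r(x)$, the number of marked transmissions of the packets of $x$.

For the arrivals write $C_u=N_u(A)$ and $B_r=Y_r(A)$, and set

$$G(u)=\mathbf E\,C_u,\qquad \rho_r=\int_0^rG(u)\,du,\qquad \omega(r)=\frac1{1-\rho_r+rG(r)}. \tag{9}$$

Here $\rho_r-rG(r)$ is the expected sum of $R\,\mathbf 1\{R\le r\}$ over $A$. Hence $\omega$ is right-continuous and increases from 1 to $1/(1-\rho)$, and the measure $d\omega$ is carried by $[1,\bar y]$. Integrals without limits are over $(0,\infty)$. Define $Q=Q_1-Q_2$, where

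$$Q_1=\int\omega(u)\,\mathbf E\binom{C_u+1}{2}du+\int\mathbf E\binom{B_r}{2}\frac{d\omega(r)}r, \tag{10}$$

$$Q_2=\mathbf E\sum_{v\in A}\mathbf E_v\sum_{t<T}\sigma(Z_t),\qquad \sigma(v)=\int a_v(r)\big(1-a_v(r)\big)\frac{d\omega(r)}r. \tag{11}$$

The second term is a small correction. The Appendix shows that $0\le Q_2\le\lambda$.

For a cap $M>0$ put

$$f(z)=\frac{Mz}{M+z},\qquad g(z)=\frac{Mz}{M+3+z}, \tag{12}$$

and for $M=\infty$ put $f(z)=g(z)=z$. The potential $H$ and an auxiliary function $s$ are

$$H(x)=\int\omega(u)\,\mathbf E\sum_{l=1}^{N_u(x)}g(l)\,du+\int\mathbf E\sum_{l=1}^{Y_r(x)}f(l/r)\,d\omega(r),\qquad s(x)=\int\mathbf E f\big(Y_r(x)/r\big)\,d\omega(r). \tag{13}$$

The next three lemmata treat the three steps of a slot.

**Lemma 3** *For $M<\infty$, deleting a packet in state $v$ lowers $H$ by at most $My(v)/(1-\rho)$ and does not increase $s$.*

**Lemma 4** *Sending a packet of $x$ in state $v$ lowers $H$ in expectation by at most $f(|x|)+s(x)+\sigma(v)$. Equality holds if $M=\infty$ and $v$ has least rank in $x$.*

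**Lemma 5** *For every configuration $x$,*

$$\mathbf E\big[H(x+A)-s(x+A)\big]-H(x)\ \ge\ Q_1\Big(1-\frac{6|x|+10}{M}\Big)-\big(|x|-f(|x|)\big).$$

*For $M=\infty$ the left side equals $Q_1$.*

Without the cap, a deletion made when the queue is long could lower $H$ by an arbitrarily large amount. The cap prevents this, but it disturbs an exact cancellation between the two integrals of $H$. Lemma 5 shows that the main part of the damage is at most $|x|-f(|x|)$. This is precisely the part of the holding cost that Lemma 4 leaves unused.

**Theorem 1** *Suppose that $y$ is bounded and $\rho<1$. The Gittins rule has average queue length $Q$. Every policy $\pi$ with deletions and $\bar U^\pi<\infty$ satisfies, for all $0<M<\infty$,*

$$Q\ \le\ \bar U^\pi+(Q+\lambda)\,\frac{6\bar U^\pi+10}{M}+\frac{M\,d^\pi}{1-\rho}. \tag{14}$$

For $d^\pi=0$ and $M\to\infty$ this is the classical optimality of the Gittins rule. In general it bounds the benefit of deletions through the single ratio $d^\pi/(1-\rho)$, however they are timed and whichever packets they affect.

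## V. Design Rules for the Joint Problem

We return to the general model of Section II. Any policy can be viewed as a policy with deletions for the truncated chain. A drop of user $i$ then deletes at most $c_i$ units of expected work. By Lemma 2, each additional drop allowed to the cut-off policy frees at least $c_i$ units of capacity. The cut-offs therefore cancel from the ratio $d^\pi/(1-\rho)$, which gives the main result.

**Theorem 2** *Let $\theta>0$, and let $\pi$ be a policy with $\bar U^\pi<\infty$ and $\varepsilon_i^\pi\le\varepsilon_i$ for all $i$. Every cut-off policy with*

$$\sum_ic_i\lambda_ie_i\ \ge\ (1+\theta)\sum_ic_i\lambda_i\varepsilon_i\ >\ 0 \tag{15}$$

*has average queue length at most $(1+8/\sqrt\theta)^2\,\bar U^\pi$. In particular, if all $\varepsilon_i>0$ and $\bar U^*(\varepsilon)<\infty$, then the cut-off policy with $e_i=\min\{1,(1+\theta)\varepsilon_i\}$ exists and satisfies (1).*

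**Corollary 1** *For any penalties $\delta_i>0$, the infimum of $J$ over the cut-off policies with $c_i=\kappa\delta_i$ and $\beta_i=\beta$, where $\kappa\ge0$ and $\beta\in[0,1]$, is at most $12\inf_\pi J^\pi$.*

Theorem 2 permits a layered design. Each user solves (6) for its own target, without knowing the arrival rates, the queue or the other users. The scheduler then compares one number per packet. Only single-packet problems are solved, and the resulting queue length is given by (10) and (11).

For the two classes of protocols studied in [1] the rule takes a familiar form.

- If $q_1\ge q_2\ge\dots$, attempt $k$ has rank $1/q_k$. The cut-off is an ordinary retry limit, randomized between at most two values.
- If $q_1\le q_2\le\dots$, the ranks are non-increasing. The cut-off rejects a fraction $e_i$ of the packets on arrival and never abandons a packet it has started.

## VI. Optimal and Queue-Blind Tradeoffs

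The bound (1) loses a factor in dropping and a factor in delay. Neither loss can be removed by any queue-blind policy.

**Theorem 3** *Consider two users whose packets always succeed at the first attempt.*

*(a) Let $\lambda_1=\lambda_2=1$, $\varepsilon=(\frac12,\frac12)$ and $0<\theta\le\frac23$. Every queue-blind policy with dropping probabilities at most $(1+\theta)\varepsilon$ has average queue length at least $\bar U^*(\varepsilon)/(4\theta)$.*

*(b) Let $\lambda_1=\lambda_2=\frac13$ and $\theta>0$. There is a positive target $\varepsilon$ for which every queue-blind policy with dropping probabilities at most $(1+\theta)\varepsilon$ has average queue length greater than $\bar U^*(\varepsilon)$.*

Thus the worst-case delay factor has order exactly $1/\theta$ as $\theta\to0$.

Since the factor in (1) tends to 1 as $\theta\to\infty$, Theorem 2 can also determine the optimal tradeoff with its exact constant. We illustrate this for power-law retransmission counts, which arise naturally in retransmission systems [20]. Call a policy *in-order* if, as in [1], it always sends the oldest packet and drops only a packet that has just failed.

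**Theorem 4** *Let $1<\alpha<2$. Consider one user with $q_k=\alpha/(k+\alpha)$ and $\lambda_1=(\alpha-1)/\alpha$, so that the load without dropping is exactly 1. As $\varepsilon\to0$,*

$$\bar U^*(\varepsilon)\ \sim\ \frac{\alpha-1}{2-\alpha}\,\ln\frac1\varepsilon, \tag{16}$$

*and a fixed retry limit with Gittins scheduling attains this asymptotically. Every in-order policy with dropping probability at most $\varepsilon$ has average queue length $\Omega(\varepsilon^{-(2-\alpha)/\alpha})$.*

For these protocols the choice of transmission order reduces the delay from a power of $1/\varepsilon$ to a logarithm, whereas queue-dependent dropping gains nothing to first order. A related logarithmic growth, in $1/(1-\rho)$ and without dropping, is known for the foreground–background discipline [21].

## VII. Conclusions

We have studied joint scheduling and dropping for independent Markov packets with Bernoulli arrivals. Fixed rank cut-offs combined with the Gittins rule are within a factor $1+\theta$ in each user's dropping probability, and $(1+8/\sqrt\theta)^2$ in total average queue length, of every dynamic policy. The proof extends the optimality of the Gittins rule to a bound that tolerates deletions.

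The constants 8 and 12 have not been optimized, and the best rate at which the delay factor approaches 1 remains open. The results do not cover unequal delay weights, delayed feedback, or channel memory shared between packets.

## APPENDIX

### A. Single-Packet Properties

*Proof of Lemma 1:* The optimality equation of the stopping problem is $\Gamma_r=\min\{r,\,1+P\Gamma_r\}$. Moreover,

$$1+P\Gamma_r(v)-r=\inf_{\tau\ge1}\big\{\mathbf E_v[\tau\wedge T]-r\,\mathbf{Pr}_v(T\le\tau)\big\}.$$

The right side is continuous in $r$, non-negative for $r\le\mathrm{rk}(v)$ and negative for $r>\mathrm{rk}(v)$. This gives (i).

Either rule $\tau$ in (ii) continues only in states where $\Gamma_r=1+P\Gamma_r$. So $t+\Gamma_r(Z_t)$, stopped at $\tau\wedge T$, is a martingale, and $\mathbf E_v[\tau\wedge T]\le r$. The rule gives up only where $\Gamma_r=r$. Letting $t\to\infty$ shows that its cost is $\Gamma_r(v)$. If the rule does not give up, then $T$ is almost surely finite and the supremum defining $R$ is attained. This gives the two probabilities.

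Using the first rule for $r$ at another price $r'$ yields $\Gamma_{r'}(v)\le\Gamma_r(v)+(r'-r)\mathbf{Pr}_v(R>r)$. Thus $\mathbf{Pr}_v(R>r)$ is a supergradient of the concave Lipschitz function $r\mapsto\Gamma_r(v)$. Integrating from $\Gamma_0=0$ gives (iii). ■

*Proof of Lemma 2:* Assign the value $\Gamma_{c_i}(v)$ to a packet of user $i$ in state $v$, and sum over the buffer. By Lemma 1(ii), the arrivals of one slot add $\rho+\sum_ic_i\lambda_ie_i$ in expectation. A transmission subtracts at most 1 in expectation, and a drop of user $i$ subtracts at most $c_i$. The sum at the end of slot $n$ is at most $U_n\max_ic_i$. Since $\bar U^\pi<\infty$, $\mathbf EU_n$ is bounded along a subsequence. Dividing by $n$ along it gives (7).

Now take $c_i=c$ and $c_j=0$ for $j\ne i$. Then (7) and Lemma 1 give $\lambda_i\mathbf E^{(i)}[R\wedge c]\le1+c\lambda_i\varepsilon_i^\pi$. Dividing by $c$ and letting $c\to\infty$,

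$$\mathbf{Pr}^{(i)}(R=\infty)\le\varepsilon_i^\pi. \tag{17}$$

So for $e_i\in(\varepsilon_i^\pi,1]$ there is a smallest finite $c_i\ge 0$ with $\mathbf{Pr}^{(i)}(R>c_i)\le e_i$. It satisfies $\mathbf{Pr}^{(i)}(R\ge c_i)\ge e_i$, and (6) can be solved for $\beta_i$. ■

### B. Properties of the Potential

We first collect three groups of facts. The functions $g\le f$ are increasing, concave, 1-Lipschitz and bounded by $M$. The argument $x$ is omitted from $N_u$ and $Y_r$.

*Moments for a fixed configuration.* Let $I_t$ indicate a mark on the transmission made from $Z_t$, and let $\Xi=\sum_{t<T}I_t$. Summing (8) along the path gives $\mathbf E_v\Xi=\Gamma_r(v)\le r$. For $j\ge1$,

$$\binom{\Xi}{j+1}=\sum_tI_t\binom{\sum_{t'<t}I_{t'}}{j-1}\sum_{t'>t}I_{t'}.$$

Given the path up to $Z_{t+1}$ and the marks up to $I_t$, the last sum has mean at most $r$. Therefore

$$\mathbf E_v\binom{\Xi}{j+1}\le r\,\mathbf E_v\binom{\Xi}{j}. \tag{18}$$

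Put $k_u=\mathbf EN_u$ and $z_r=\mathbf EY_r/r$. The function $k_u$ is non-increasing, so Lemma 1(iii) gives

$$z_r=\frac1r\int_0^rk_u\,du,\qquad k_u\le z_r\le|x|\quad\text{for } r\le u. \tag{19}$$

In the same way $\mathbf EB_r=\rho_r$. By independence of the packets and (18), $\mathbf E(Y_r/r)^2\le z_r^2+3z_r$ for $r\ge1$. Also $\mathbf EN_u^2\le k_u^2+k_u$.

If $X\ge0$ has mean $\mu$ and $\mathbf EX^2\le\mu^2+b\mu$, the Cauchy–Schwarz inequality gives $\mathbf E[X/(L+X)]\ge\mu/(L+b+\mu)$ for $L>0$. Hence, for $r\ge1$,

$$\mathbf Ef(Y_r/r)\ge g(z_r),\qquad \mathbf Eg(N_u)\ge\frac{Mk_u}{M+4+k_u}\ge f(k_u)-\frac{4|x|}M. \tag{20}$$

*Moments of the arrivals.* The variable $C=C_u$ is a sum of independent indicators with $\mathbf EC\le1$. So $\mathbf E\binom C{j+1}\le\frac12\mathbf E\binom Cj$ for $j\ge1$, and consequently $\mathbf E\binom{C+1}3\le\frac12\mathbf E\binom{C+1}2$.

The variable $B=B_r$ is a sum of independent contributions $\Xi_i$ of the users, each obeying (18), and $\mathbf EB\le1$. We have

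$$\binom B2=\sum_i\binom{\Xi_i}2+\sum_{i<j}\Xi_i\Xi_j,\qquad \binom B3=\sum_i\binom{\Xi_i}3+\sum_{i\ne j}\binom{\Xi_i}2\Xi_j+\sum_{i<j<l}\Xi_i\Xi_j\Xi_l .$$

Taking expectations gives $\mathbf E\binom B3\le(r+1)\mathbf E\binom B2$. Since $\sum_{l=1}^{n}l^2=\binom{n+1}2+2\binom{n+1}3$, it follows that for $r\ge1$

$$\mathbf E\sum_{l=1}^{C_u}l^2\le2\,\mathbf E\binom{C_u+1}2,\qquad \mathbf E\sum_{l=1}^{B_r-1}l^2\le5r\,\mathbf E\binom{B_r}2. \tag{21}$$

*An identity for $\omega$.* By (9), $rG(r)\omega(r)+(1-\rho_r)\omega(r)=1$. Take Stieltjes differentials. The factors $r$ and $\rho_r$ are continuous and $d\rho_r=G(r)\,dr$, so

$$r\,d(G\omega)+(1-\rho_r)\,d\omega=0.$$

Since $G$ vanishes beyond $\bar y$, the measure $\nu(dr)=(1-\rho_r)\,d\omega(r)/r$ satisfies

$$\nu(u,\infty)=G(u)\omega(u)\le\frac1u. \tag{22}$$

Its total mass is $G(0)\omega(0)=\lambda$. The expected number of unmarked transmissions of $A$ is $\rho-\rho_r$. Therefore

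$$Q_2\le\int(\rho-\rho_r)\frac{d\omega(r)}r\le\lambda. \tag{23}$$

*Proof of Lemma 3:* The claim on $s$ follows from monotonicity of $f$. Every summand in $H$ is at most $M$, so the decrease of $H$ is at most

$$M\int\omega(u)\mathbf{Pr}_v(R>u)\,du+M\int\Gamma_r(v)\,d\omega(r).$$

By Lemma 1(iii), the second integral equals $\int\mathbf{Pr}_v(R>u)\,(\omega(\infty)-\omega(u))\,du$. The total is $M\omega(\infty)\mathbf E_vR=My(v)/(1-\rho)$. ■

*Proof of Lemma 4:* Let the transmission be the first step of the future path assigned to the packet.

The variable $Y_r$ falls by $I_0$, which has mean $a=a_v(r)$ and is independent of $Y'=Y_r-I_0$. Since $f$ is 1-Lipschitz,

$$\mathbf E\big[I_0f(Y_r/r)\big]=a\,\mathbf Ef\Big(\frac{Y'+1}r\Big)\le a\,\mathbf Ef(Y_r/r)+\frac{a(1-a)}r.$$

So the second integral of $H$ falls in expectation by at most

$$\int a_v(r)\,\mathbf Ef(Y_r/r)\,d\omega(r)+\sigma(v). \tag{24}$$

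The variable $N_u$ falls by one if $R'\le u<\mathrm{rk}(v)$ and is otherwise unchanged. For $u<\mathrm{rk}(v)$ the packet is certainly counted in $N_u$, so $N_u$ is independent of $R'$. The expected decrease of the first integral of $H$ is thus

$$\int h_v(u)\,\omega(u)\,\mathbf Eg(N_u)\,du.$$

Write $\omega(u)=1+\int_{[1,u]}d\omega(r)$. We have $\mathbf Eg(N_u)\le f(|x|)$. For $1\le r\le u$, Jensen's inequality, (19) and (20) give

$$\mathbf Eg(N_u)\le g(k_u)\le g(z_r)\le\mathbf Ef(Y_r/r).$$

Since $\int_r^\infty h_v=1-a_v(r)$, the decrease is at most

$$f(|x|)+\int\big(1-a_v(r)\big)\mathbf Ef(Y_r/r)\,d\omega(r). \tag{25}$$

Adding (24) and (25) proves the bound. If $v$ has least rank, then $k_u=z_r=|x|$ for $r\le u<\mathrm{rk}(v)$. If in addition $M=\infty$, every inequality used is an equality. ■

*Proof of Lemma 5:* The pair $(C_u,B_r)$ is independent of the futures of the packets in $x$. For every integer $B\ge0$, with empty sums equal to zero,

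$$\sum_{l=1}^Bf\Big(\frac{Y+l}r\Big)-f\Big(\frac{Y+B}r\Big)=(B-1)f\Big(\frac Yr\Big)+\sum_{l=1}^{B-1}\Big[f\Big(\frac{Y+l}r\Big)-f\Big(\frac Yr\Big)\Big].$$

The left side in the lemma is therefore $S_1+S_2+S_3$, where

$$\begin{aligned}
S_1&=\int G(u)\omega(u)\,\mathbf Eg(N_u)\,du-\int r\,\mathbf Ef(Y_r/r)\,\nu(dr),\\
S_2&=\int\omega(u)\,\mathbf E\sum_{l=1}^{C_u}\big[g(N_u+l)-g(N_u)\big]\,du,\\
S_3&=\int\mathbf E\sum_{l=1}^{B_r-1}\Big[f\Big(\frac{Y_r+l}r\Big)-f\Big(\frac{Y_r}r\Big)\Big]\,d\omega(r).
\end{aligned}$$

For $M=\infty$ we have $S_2+S_3=Q_1$, and $S_1=0$ by (19), (22) and Fubini's theorem. Assume from now on that $M<\infty$.

For $z,t\ge0$, (12) and the inequality $(1+w)^{-2}\ge1-2w$ give

$$f(z+t)-f(z)\ge t\Big(1-\frac{2(z+t)}M\Big),\qquad g(z+t)-g(z)\ge t\Big(1-\frac{2(3+z+t)}M\Big).$$

Insert these bounds and use independence, (19) and (21). This yields

$$S_2+S_3\ \ge\ Q_1\Big(1-\frac{2|x|+10}M\Big). \tag{26}$$

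For $S_1$ use (20), Jensen's inequality $\mathbf Ef(Y_r/r)\le f(z_r)$, and $\int G\omega\,du\le Q_1$. We obtain

$$S_1\ge-\frac{4|x|}MQ_1-D,\qquad D:=\int rf(z_r)\,\nu(dr)-\int G(u)\omega(u)f(k_u)\,du. \tag{27}$$

By (19), $uz_u'=k_u-z_u$ almost everywhere. So $uf(z_u)$ is absolutely continuous, tends to 0 as $u\to0$, and has derivative $f(z_u)-f'(z_u)(z_u-k_u)$. By (22) and Fubini's theorem,

$$D=\int G(u)\omega(u)\big[f(z_u)-f(k_u)-f'(z_u)(z_u-k_u)\big]\,du.$$

The bracket is at most $(1-f'(z_u))(z_u-k_u)$, which is non-negative. The function $z_u$ decreases from $|x|$ to 0. Using $G\omega\le1/u$,

$$D\le\int\big(1-f'(z_u)\big)(-z_u')\,du=|x|-f(|x|). \tag{28}$$

Combining (26), (27) and (28) proves the lemma. ■

### C. Proof of Theorem 1

Let $x_n$ be the configuration at the end of slot $n$, so that $|x_n|\le U_n$. Let $x_0$ be empty and $U_0=0$. Let $A_n$ be the arrivals and $d_n$ the work deleted in slot $n$. Let $\sigma_n$ be the value of $\sigma$ for the packet sent, or 0 if none is sent. The bound of Lemma 4 holds trivially in an idle slot.

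For $M<\infty$, Lemmata 4 and 3 give

$$\mathbf EH(x_n)\ge\mathbf E\Big[H(x_{n-1}+A_n)-s(x_{n-1}+A_n)-\frac{Md_n}{1-\rho}-f(U_n)-\sigma_n\Big].$$

Since $z-f(z)$ is increasing, Lemma 5 then gives

$$\mathbf E\big[H(x_n)-H(x_{n-1})\big]\ge Q_1-\mathbf E\Big[Q_1\frac{6U_{n-1}+10}M+U_{n-1}-f(U_{n-1})+f(U_n)+\sigma_n+\frac{Md_n}{1-\rho}\Big]. \tag{29}$$

Sum (29) over the first $n$ slots and use three observations.

- The terms $U_{j-1}-f(U_{j-1})+f(U_j)$ add up to at most $\sum_{j\le n}U_j$.
- Each packet is sent along an initial part of its path, so $\mathbf E\sum_{j\le n}\sigma_j\le nQ_2$.
- By Lemma 3, $H(x_n)\le M\bar yU_n/(1-\rho)$. The expectation of this is bounded along a subsequence.

Dividing by $n$ along that subsequence gives

$$Q_1-Q_2\le\bar U^\pi+Q_1\frac{6\bar U^\pi+10}M+\frac{Md^\pi}{1-\rho}.$$

By (23), $Q_1\le Q+\lambda$, and (14) follows. The argument needs only that $A_n$ is independent of the past and that, given the past, the packet sent moves according to the kernel. It therefore also applies when the controller has additional observations that preserve these two properties.

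For the Gittins rule take $M=\infty$. The rule idles only when the buffer is empty, so Lemmata 4 and 5 hold with equality in every slot. Hence

$$0\le\mathbf EH(x_n)=nQ_1-\sum_{j\le n}\mathbf EU_j-\sum_{j\le n}\mathbf E\sigma_j.$$

The number of outstanding transmissions is a reflected random walk with drift $\rho-1<0$. Its increments have finite variance, by (18) with $r=\bar y$, so its mean is bounded in $n$. As $\sigma$ is bounded, $\sum_{j\le n}\mathbf E\sigma_j=nQ_2-O(1)$. Thus the average queue length is at most $Q$. The reverse inequality is (14) with $d^\pi=0$ and $M\to\infty$. ■

### D. Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2:* Write $U=\bar U^\pi$ and $d=\sum_ic_i\lambda_i\varepsilon_i$. By (7) and (15),

$$\rho^\pi-\rho\ge\theta d>0.$$

Since $\rho^\pi\le\min(1,U)$, we have $\rho<1$, $\rho<U$ and

$$\frac d{1-\rho}\le\frac1\theta\cdot\frac{\rho^\pi-\rho}{1-\rho}\le\frac{\rho^\pi}\theta\le\frac{\min(1,U)}\theta. \tag{30}$$

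By Lemma 1(ii), every state of user $i$ in the truncated chain has $y\le\Gamma_{c_i}\le c_i$, where $\Gamma_{c_i}$ refers to the original chain. So Section IV applies to the truncated chain, with $A$ consisting of the arrivals that are not dropped at once. The cut-off policy is the Gittins rule for this chain, and its average queue length is $Q$.

Now run $\pi$, and toss the coins of Definition 2 without showing them to $\pi$. Call a packet *live* until it is acknowledged, reaches a state where its cut-off rule would drop it, or is dropped by $\pi$. The live packets form a queue for the truncated chain. A transmission of a packet that is not live is an idle slot of that queue, and a drop of a live packet is a deletion. The live queue never exceeds $U_n$, and its rate of deleted work is at most $d$.

Apply (14) to the live queue, with $M=(6U+10)/t$ and $0<t<1$. We have $\lambda\le\rho<U$ and $(6U+10)\min(1,U)\le16U$. Together with (30) this gives

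$$Q\le U+t(Q+U)+\frac{16U}{\theta t}.$$

Put $w=1/\sqrt\theta$ and $t=4w/(1+8w)$. Multiplying by $1+8w$ and rearranging,

$$(1+4w)\,Q\le\big[1+12w+4w(1+8w)^2\big]U\le(1+4w)(1+8w)^2\,U.$$

This is the first assertion.

For the second, let $\pi$ meet the targets with $\bar U^\pi<\infty$. Users with $e_i=1$ have $c_i=0$. For the others, $e_i=(1+\theta)\varepsilon_i>\varepsilon_i^\pi$ is attainable by Lemma 2, and $c_i\ge1$. Either every packet is dropped on arrival and the queue is empty, or (15) holds. Taking the infimum over $\pi$ gives the right inequality of (1). The left inequality holds by (3). ■

*Proof of Corollary 1:* Let $J^\pi<\infty$. Choose $\varepsilon_i>\varepsilon_i^\pi$ and put $\Delta=\sum_i\delta_i\lambda_i\varepsilon_i$. If $12\Delta\ge\sum_i\delta_i\lambda_i$, the policy with $\kappa=0$ costs at most $12\Delta$.

Otherwise consider the measure $\sum_i\delta_i\lambda_i\mathbf{Pr}^{(i)}(R/\delta_i\in\cdot)$. It is supported away from 0, and by (17) its mass at infinity is less than $\Delta$. As in Lemma 2, there are $\kappa>0$ and $\beta$ with $\sum_i\delta_i\lambda_ie_i=12\Delta$. This is (15) with $\theta=11$. Since $(1+8/\sqrt{11})^2<12$, the cost is at most $12(\bar U^\pi+\Delta)$. Finally let $\varepsilon_i\downarrow\varepsilon_i^\pi$. ■

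### E. Proof of Theorem 3

A queue-blind rule can here only reject packets independently on arrival. A non-idling scheduler minimizes the queue on every sample path, and its queue is monotone in the admitted arrivals. Suppose that each user supplies an admitted packet with probability at least $p$ per slot, where $0\le p<\frac12$. Theorem 1, with $R=1$ and $\sigma=0$, shows that the average queue length is at least

$$\varphi(p)=2p+\frac{p^2}{1-2p}.$$

(a) Admitting the two users alternately meets the targets with $\bar U=1$. For a queue-blind policy take $p=(1-\theta)/2$. Then $\varphi(p)=(1-\theta)(1+3\theta)/(4\theta)\ge1/(4\theta)$.

(b) Choose an integer $L$ with $L+1>8(1+\theta)$, and let $\varepsilon_1=\varepsilon_2=4^{-L}$. Consider the following non-idling policy. When $L$ packets are left from the previous slot and two more arrive, it drops one of the two, chosen by a fair coin. It makes no other drops.

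The backlog left after a slot is a birth–death chain on $\{0,\dots,L\}$, with upward probability $1/9$ and downward probability $4/9$. Its stationary law is proportional to $4^{-j}$, so the targets are met. Its mean is

$$\frac13-\frac{(L+1)4^{-L-1}}{1-4^{-L-1}}.$$

At most a fraction $2/3$ of the slots is busy. Hence $\bar U^*(\varepsilon)\le1-(L+1)4^{-L-1}$.

The function $\varphi$ is convex, with $\varphi(\frac13)=1$ and $\varphi'(\frac13)=6$. Taking $p=(1-(1+\theta)4^{-L})/3$, every queue-blind policy in question has average queue length at least $1-2(1+\theta)4^{-L}$. By the choice of $L$ this exceeds $\bar U^*(\varepsilon)$. ■

### F. Proof of Theorem 4

Let $S$ be the number of attempts needed without truncation, and write $\lambda=\lambda_1$. Then

$$F_k:=\mathbf{Pr}(S>k)=\prod_{j=1}^k\frac j{j+\alpha}\sim\text{const}\cdot k^{-\alpha},\qquad W_k:=\sum_{j\ge k}F_j=\frac{k+\alpha}{\alpha-1}F_k.$$

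The last identity follows by differencing, and it gives $\lambda W_0=1$. In the original chain attempt $k$ has rank $r_k:=1+k/\alpha$. The cut-off $c=r_K$, $\beta=0$ is the retry limit $K$. It has $e=F_K$ and $1-\rho=\lambda W_K$. We show that its average queue length satisfies

$$Q\sim\frac{\alpha(\alpha-1)}{2-\alpha}\ln K. \tag{31}$$

By (23) it suffices to evaluate $Q_1$.

*Ranks of the truncated chain.* Stopping before attempt $K$ gives in (5) a ratio of at least $r_k$, because the success probabilities decrease. Continuing to the end gives $y(k)=(W_{k-1}-W_K)/F_{k-1}$. So the rank of attempt $k$ is $\min\{r_k,y(k)\}$. Moreover,

$$\frac{y(k)}{r_k}\ge\Big(1-\frac{W_K}{W_{k-1}}\Big)\frac{\alpha^2}{\alpha^2-1}.$$

Hence there is $\gamma>0$ such that, for large $K$, the rank equals $r_k$ for all $k\le b_0:=\lfloor\gamma K\rfloor$.

*Levels below $r_{b_0}$.* Levels below $r_1$ contribute $O(1)$. For $0\le b<b_0$ and $r_b\le r<r_{b+1}$, Lemma 1 gives

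$$G(r)=\lambda F_b,\qquad \rho_r-rG(r)=\lambda\mathbf E[S\wedge b],\qquad \omega(r)=\frac1{\lambda W_b}.$$

This interval contributes $(\alpha-1)/(\alpha(b+\alpha))$ to the first integral of (10). For $b\ge1$ the jump of $\omega$ at $r_b$ is

$$\frac{F_{b-1}}{\lambda W_{b-1}W_b}\sim\frac{(\alpha-1)^2}{\lambda b^2F_b}.$$

At level $r=r_b$ the first $b$ attempts are all marked. Given $S>b$, the number $\Xi'$ of later marks has mean $\Gamma_r(b+1)=r$, and

$$\mathbf E\binom{\Xi'}2=\sum_{k=b+1}^K\frac{F_{k-1}}{F_b}\,a_k(r)\big(\Gamma_r(k)-a_k(r)\big).$$

Here $\Gamma_r(k)=r$ for $b<k\le b_0$, and attempts beyond $b_0$ carry at most $rF_{b_0}/F_b$ marks in expectation. The sum therefore lies between $r^2(1-F_{b_0}/F_b)-r$ and $r^2$. Consequently

$$\mathbf E\binom{B_r}2=\lambda\Big[\sum_{j<b}jF_j+brF_b+F_b\,\mathbf E\binom{\Xi'}2\Big]=\lambda b^2F_b\Big(\frac1{2-\alpha}+\frac1\alpha+\frac1{\alpha^2}+o(1)\Big)$$

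when $b\to\infty$ and $b/K\to0$. The same quantity is $O(b^2F_b)$ for all $1\le b<b_0$.

The total contribution of the index $b$ to (10) is thus $O(1/b)$ throughout. In the stated range it is asymptotic to

$$\frac1b\Big[\frac{\alpha-1}\alpha+\alpha(\alpha-1)^2\Big(\frac1{2-\alpha}+\frac1\alpha+\frac1{\alpha^2}\Big)\Big]=\frac1b\cdot\frac{\alpha(\alpha-1)}{2-\alpha}.$$

*Levels from $r_{b_0}$ on.* All ranks are at most $r_K$. By (22), the first integral of (10) receives at most $\ln(r_K/r_{b_0})=O(1)$. The second receives at most $\mathbf E\binom{S\wedge K}2/(r_{b_0}W_K)=O(1)$. Summing over $b$ proves (31).

*The optimal tradeoff.* The smallest $K$ with $F_K\le\varepsilon$ satisfies $\ln K\sim\alpha^{-1}\ln(1/\varepsilon)$. With (31) this gives the upper bound in (16). For fixed $\theta$, the largest $K$ with $F_K\ge(1+\theta)\varepsilon$ has the same asymptotics and satisfies (15). Theorem 2 gives

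$$\liminf_{\varepsilon\to0}\frac{\bar U^*(\varepsilon)}{\ln(1/\varepsilon)}\ge\Big(1+\frac8{\sqrt\theta}\Big)^{-2}\frac{\alpha-1}{2-\alpha}.$$

Letting $\theta\to\infty$ proves (16).

*In-order policies.* We may assume $\bar U^\pi<\infty$ and work along horizons $n$ with $\mathbf EU_n$ bounded. The expected number of packets that have started service by slot $n$ is then $\lambda n-O(1)$.

Consider the event that a packet has $S\ge k$ and that at least $\lambda(k-1)/2$ packets arrive in the $k-1$ slots after its first attempt. By independence it has probability at least $F_{k-1}/2$ for all $k\ge k_0$, where $k_0$ depends only on $\alpha$. On this event the packet is either dropped, or makes its $k$-th attempt in a slot with queue length at least $\lambda(k-1)/2$. Such slots therefore have frequency at least $\lambda(F_{k-1}/2-\varepsilon)$, and they are distinct for distinct $k$. Hence

$$\bar U^\pi\ge\frac{\lambda^2}8\sum_{k\ge k_0:\ F_{k-1}\ge4\varepsilon}(k-1)F_{k-1}=\Omega\big(\varepsilon^{-(2-\alpha)/\alpha}\big).\qquad■$$
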